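# A Separating Function Whose Threshold Does Not Depend on the Number of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A parameter-free learning automaton should use one convergence threshold $\tau$ in every environment. The scheme EPFLA of Di *et al.* stops when a pairwise separating function falls below $\tau$. We show that no $\tau\le1/e$ serves it for all numbers $r$ of actions: in a family of environments with a fixed reward gap, its accuracy tends to zero as $r$ grows. We then construct a pairwise separating function that does not involve $r$. In every stationary binary-response environment, and under every exploration strategy, it certifies an inferior action with probability $O(\tau\ln^3(1/\tau))$, with an absolute constant. This removes the term $\ln r$ from the likelihood-ratio thresholds of best-arm identification. The certified action is required to have received the most rewards, and this requirement cannot be relaxed by any constant factor. With a tracking exploration strategy, a unique optimal action and reward probabilities in $(0,1)$, the expected number of interactions is asymptotically optimal as $\tau\to0$.**

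***Index Terms*—Learning automaton, Parameter-free, Separating function, Best-arm identification, Lower bound.**

## I. Introduction

A learning automaton (LA) solves a basic problem of reinforcement learning. It repeatedly selects one of $r$ actions, receives a reward or a penalty, and finally names the action that it believes to be rewarded most often. Two quantities describe its performance.

- The *accuracy* is the probability that it names an optimal action.
- The *convergence rate* is the expected number of interactions before it stops.

Parameter-free schemes [1], [2] aim to control this trade-off by a single setting. The efficient parameter-free learning automaton (EPFLA) of Di *et al.* [1] compares the leading action with each other action through a *separating function*, and stops when all the values are below $\tau$. The function sees only two actions and does not know $r$. One threshold is proposed for all environments, and the experiments range from 10 to 12008 actions. The $\epsilon$-optimality theorem of [1], however, lets the threshold depend on the environment. We ask whether any separating function can work with one threshold for every $r$.

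The obstacle is that, among many inferior actions, one will have a lucky run. In best-arm identification, the standard stopping rules that are valid under arbitrary exploration handle this by a union bound. For error probability $\epsilon$, Garivier and Kaufmann [3] compare a pairwise log-likelihood ratio at time $t$ with $\ln(2t(r-1)/\epsilon)$. Kaufmann and Koolen [4] reduce the dependence on $t$ to an iterated logarithm, but keep $\ln((r-1)/\epsilon)$. LUCB++ [5] confines $\ln r$ to the confidence bound of the leader.

Other algorithms avoid $\ln r$. These include lil'UCB [6] and the recent algorithms based on gap entropy [7], [8]. Their guarantees are tied to their own exploration strategies, and their costs are determined only up to constant factors.

The closest idea comes from fixed-sample statistics. Gutmann and Maymin [9] and Hung and Fithian [10] show that, for equal-sized samples from suitable families, the winner can be verified by one uncorrected test against the runner-up. We borrow their device of summing over the disjoint events that each population wins. For an LA, the sample sizes are unequal and adaptive, and the test is repeated after every interaction. We show that the multiplicity correction can still be dropped if the winner also has the largest *number* of rewards. Stopping on counts appears in earlier procedures designed for particular sampling rules [6], [11].

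Our contributions are the following.

1) We construct a separating function whose error probability is $O(\tau\ln^3(1/\tau))$, uniformly in the number of actions, the reward probabilities and the exploration strategy (Theorem 1).
2) For a unique optimal action and reward probabilities in $(0,1)$, it attains the optimal asymptotic convergence rate under tracking. Under an optimistic strategy it attains the finite-time order of lil'UCB, outside an event of probability $\tau$ (Theorem 2).
3) We prove two lower bounds for EPFLA. When the reward probabilities lie in $(0,1)$ and are not all equal, its error decays more slowly than any power of $\tau$ (Theorem 3). In a family with a fixed gap, its accuracy vanishes as $r$ grows beyond a power of $1/\tau$ (Theorem 4).
4) Relaxing the reward condition by any constant factor destroys the uniform guarantee (Theorem 5).

To our knowledge, this is the first symmetric pairwise stopping rule that is valid under arbitrary exploration, is independent of $r$, and retains the optimal asymptotic constant.

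Section II fixes the model and Section III defines the new function. Section IV proves its accuracy. Section V gives the convergence rate and the lower bounds. Section VI discusses limitations, and Section VII concludes.

## II. Background

### A. Learning automata

The actions are $a_1,\dots,a_r$, with $r\ge2$. Action $a_i$ is rewarded with probability $c_i$, and it is *inferior* if $c_i<\max_jc_j$. We draw in advance an independent i.i.d. *response sequence* for each action. Each selection reveals the next entry of that sequence.

The current numbers of rewards, penalties and selections of $a_i$ are $w_i$, $f_i$ and $n_i=w_i+f_i$. The pair $(w_i,f_i)$ is its *state*. An *exploration strategy* is any possibly randomized rule for selecting actions from the history.

Throughout, $\tau\le1/e$, $L=\ln(1/\tau)$, and $T$ is the stopping time. The Bernoulli relative entropy $d$ satisfies
$$2(p-y)^2\le d(p,y)\le\frac{(p-y)^2}{y(1-y)}.\tag{1}$$
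We also use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $x$ with probability at most $z/x$.

### B. The EPFLA scheme

EPFLA keeps the estimate $e_i=(w_i+1)/(n_i+2)$ and the posterior $\theta_i\sim\mathrm{Beta}(w_i+2,f_i+2)$, whose mode is $e_i$. The *leader* $a_m$ maximizes $e_i$, with ties broken uniformly at random. The other actions are *challengers*, and
$$\mathrm{SF}_{m,i}=\Pr\{\theta_m<e_i\}+\Pr\{\theta_i>e_m\}.$$
The first selection is uniform. Afterwards the leader is selected with probability $1/2$, and the challengers share the other half in proportion to $\mathrm{SF}_{m,i}$. The scheme outputs the leader once $\mathrm{SF}_{m,i}<\tau$ for all $i\ne m$.

The value $\mathrm{SF}_{m,i}$ increases with $w_i$ and decreases with $f_i$. The identity $\Pr\{\theta_i>x\}=\Pr\{\mathrm{Bin}(n_i+3,x)\le w_i+1\}$ and Hoeffding's inequality give
$$\Pr\{\theta_i>x\}=(1-x)^{f_i+2}\bigl(1+(f_i+2)x\bigr)\quad\text{if }w_i=0,\tag{2}$$
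$$\mathrm{SF}_{m,i}\le2\exp\bigl(-2\min(n_m,n_i)(e_m-e_i)^2\bigr).\tag{3}$$

### C. The optimal convergence rate

Suppose that all $c_i\in(0,1)$ and that $a_1$ is the unique optimal action. For a positive probability vector $\omega$, put
$$x_i=\frac{\omega_1c_1+\omega_ic_i}{\omega_1+\omega_i},\qquad\Gamma(\omega)=\min_{i\ne1}\{\omega_1d(c_1,x_i)+\omega_id(c_i,x_i)\}.$$
We use three results of [3].

- The function $\Gamma$ has a positive maximizer $\omega^*$, at which
$$\sum_{i\ne1}\frac{d(c_1,x_i)}{d(c_i,x_i)}=1.\tag{4}$$
- A scheme that stops almost surely and errs with probability at most $\epsilon<1/2$ in all such environments has $\mathbb ET\ge d(\epsilon,1-\epsilon)/\Gamma(\omega^*)$.
- The *tracking* strategies of [3] use neither $\tau$ nor the $c_i$. As shown in the proof of their optimality in expectation, they satisfy, with $\omega=\omega^*$,
$$\sum_t t\,\Pr\{\max_i|n_i(t)/t-\omega_i|>\eta\}<\infty\quad\text{for all }\eta>0.\tag{5}$$

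## III. A Reward-Ordered Separating Function

### A. The separating function

For $w\ge1$, $f\ge0$, $n=w+f$ and $y\in(0,1)$, let
$$D^+(w,f;y)=n\,d(w/n,y)\,\mathbf 1\{w/n>y\},\qquad D^-(w,f;y)=n\,d(w/n,y)\,\mathbf 1\{w/n<y\}.$$
These measure the evidence that a reward probability lies above or below $y$. Put $\varphi(w)=3\ln j$ for $2^{j-1}\le w<2^j$, and write $[x]_+=\max(x,0)$.

**Definition 1.** If $w_m\le w_i$, let $R_{m,i}=1$. If $w_m>w_i$, let $R_{m,i}=e^{-\Lambda_{m,i}}$, where
$$\Lambda_{m,i}=\inf_{0<y<1}\Bigl\{[D^+(w_m,f_m;y)-\varphi(w_m)]_++[D^-(w_i+1,f_i;y)-\varphi(w_i+1)]_+\Bigr\}.\tag{6}$$
Action $a_m$ is *certified* if $R_{m,i}<\tau$ for all $i\ne m$. The automaton stops at the first certification and outputs the certified action.

Like $\mathrm{SF}$, the function $R$ depends only on the states of two actions. It does not use $r$, the labels or the elapsed time.

### B. Properties of the separating function

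With $p=w/n$, the derivative of $n\,d(p,y)$ in $f$ is $\ln\frac{1-p}{1-y}$. This and the definitions give the following properties.

- **(P1)** $D^+$ is nonincreasing in $f$ and in $y$, and $D^-$ is nondecreasing in both. Both are continuous in $y$.
- **(P2)** $D^+(w,f;y)\le w\ln(1/y)$, which tends to zero as $y\to1$.
- **(P3)** If $f_i=0$, then $R_{m,i}=1$. Indeed, the second term of (6) vanishes and (P2) applies.

### C. Exploration strategy

The accuracy guarantee holds for every strategy, including that of EPFLA. For the convergence rate we consider tracking and an *optimistic strategy* modeled on [6]. The latter selects each action once, and thereafter selects an action maximizing the index $w_i/n_i+4\rho(n_i)$, where
$$\rho(n)=\sqrt{\frac{L+3\ln\log_2(2n+2)}{n}}.$$

## IV. Proof of Uniform Accuracy

We prove three lemmas about one response sequence and then the theorem. The plan is to give each action an upper confidence bound at a fixed, modest confidence level. An inferior action is much less likely to be certified than to have the largest of these bounds. Only one action can have the strictly largest bound, so summing over the actions costs nothing.

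Let $\Pr_c$ denote the law of a response sequence with reward probability $c$. Let $f(w)$ be the number of penalties before its $w$-th reward, and write $D_w^\pm(y)=D^\pm(w,f(w);y)$. The first lemma is a standard peeling bound in the manner of [12], indexed by rewards.

**Lemma 1.** *For $y\in(0,1)$, $\ell\ge1$, $N\ge1$ and either sign,*
$$\Pr_y\{\exists w\in[N,2N):D^\pm_w(y)\ge\ell\}\le(\ell+1)e^{1-\ell},\tag{7}$$
$$\Pr_y\{\exists w\ge1:D^\pm_w(y)-\varphi(w)\ge\ell\}\le5(\ell+1)e^{-\ell}.\tag{8}$$

*Proof.* Consider the plus sign and $w\in[A,A']$, where $A'=(1+1/\ell)A$. With $p=w/(w+f(w))$, the inequality $D^+_w(y)\ge\ell$ implies $p>y$ and $d(p,y)/p\ge\ell/A'$. By (P1), $d(p,y)/p$ is monotone on each side of $y$. So, unless the event is empty, it implies $p\ge p_0$, where $p_0>y$ solves $d(p_0,y)/p_0=\ell/A'$. On this event the likelihood-ratio martingale satisfies
$$\Bigl(\frac{p_0}{y}\Bigr)^w\Bigl(\frac{1-p_0}{1-y}\Bigr)^{f(w)}\ge e^{w\,d(p_0,y)/p_0}\ge e^{\ell A/A'}\ge e^{\ell-1}.$$
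Ville's inequality bounds the probability by $e^{1-\ell}$. The minus sign is identical, with $p\le p_0<y$. Since $\lceil\ell\rceil$ such intervals cover $[N,2N)$, (7) follows.

For (8), apply (7) with $N=2^{j-1}$ and level $\ell+3\ln j$, and use
$$\sum_{j\ge1}(1+3\ln j)j^{-3}<1.8.\tag{9}$$
□

Define the upper confidence bound
$$U(w)=\sup\{y\in(0,1):D_v^-(y)-\varphi(v)<10\text{ for all }1\le v\le w\},$$
and put $U\equiv0$ for a sequence without rewards. By (P1), the set in braces is the open interval $(0,U(w))$. The bound $U(w)$ is nonincreasing in $w$ and depends only on the responses up to the $w$-th reward. By (8),
$$\Pr_y\{U(w)\le y\}\le55e^{-10}<0.003.\tag{10}$$

**Lemma 2.** *Let $0<c<y<1$ and $\ell\ge4$, and let $N\le u<2N$ be positive integers. Put*
$$\chi=\frac{(1-c/y)^2}{1-c},\qquad h=h(y)=\min\Bigl(N,\Bigl\lceil\frac1{4\chi}\Bigr\rceil\Bigr),\qquad u_0=\max(N,u-h+1).$$
*Then*
$$\Pr_c\{\exists w\in[u_0,u]:D_w^+(y)\ge\ell\}\le\frac{12000(\ell+1)e^{-\ell}}{N}\sum_{v=u}^{u+h-1}\Pr_c\{U(v)>y\}.$$

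*Proof.* We compute both sides under $\Pr_y$. Let
$$b=\ln\frac{1-c}{1-y},\qquad\kappa=\frac{d(y,c)}y,\qquad M_w=w(1-y)-yf(w).$$
Under $\Pr_y$, the variable $M_w$ has mean zero and variance $w(1-y)$. On the responses up to the $w$-th reward, the density of $\Pr_c$ with respect to $\Pr_y$ is
$$(c/y)^we^{bf(w)}=\exp(-w\kappa-bM_w/y).\tag{11}$$
Set $s=\max\{4y,\frac34\sqrt{N(1-y)}\}$ and $G=bs/y$.

*The left side.* Suppose that $w\ge N$ and $D_w^+(y)\ge4$. We claim that $M_w\ge s$. Write $n=w+f(w)$ and $p=w/n$, so that $M_w=w-ny>0$. First,
$$4\le w\ln(p/y)\le w(p-y)/y\le M_w/y.$$
Second, (1) gives $M_w^2\ge4(w-M_w)(1-y)$. Hence either $M_w>3w/4$ or $M_w^2\ge w(1-y)$. The claim follows.

Split the event on the left according to the first $w$ at which it occurs. By (11) and (7), its probability is at most
$$e^{-u_0\kappa-G}(\ell+1)e^{1-\ell}.\tag{12}$$

*The right side.* Every $v$ in the sum is below $3N$. Cantelli's inequality gives
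$$\Pr_y\{M_v\le s/2\}\ge\frac{s^2/4}{s^2/4+3N(1-y)}\ge\frac9{201}.$$
With (10), this yields $\Pr_y\{U(v)>y,\ M_v\le s/2\}\ge1/25$. By (11),
$$\Pr_c\{U(v)>y\}\ge\tfrac1{25}e^{-v\kappa-G/2}.\tag{13}$$

*Comparison.* We need
$$(v-u_0)\kappa\le1,\qquad e^{-G/2}\le64h/N.\tag{14}$$
The first inequality is trivial if $h=1$. If $h\ge2$, then $\chi<1/4$, so $c>y/2$, and (1) gives $\kappa\le\chi y/c\le2\chi$. Since $v-u_0\le2(h-1)\le1/(2\chi)$, the first inequality holds.

For the second, use $b\ge(y-c)/(1-c)$, $1-c=e^b(1-y)$ and $b\le G/4$:
$$N\chi\le\frac{N(1-y)b^2e^b}{y^2}\le\frac{16}9G^2e^{G/4}\le16e^{G/2}.$$
The last step uses $G^2e^{-G/4}\le64/e^2<9$. Thus $h/N\ge\min\{1,1/(4N\chi)\}\ge e^{-G/2}/64$.

By (12)–(14), for each $v$ the probability on the left is at most
$$25\cdot64e^2(\ell+1)e^{-\ell}\,\frac hN\,\Pr_c\{U(v)>y\}.$$
Average over the $h$ values of $v$, and note that $1600e^2<12000$. □

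**Lemma 3.** *Let $0<c<1$ and $\ell\ge4$, and let $N$ be a positive integer. For every deterministic nonincreasing sequence $Y_w\in(c,1]$,*
$$\Pr_c\{\exists w\in[N,2N):Y_w<1,\ D_w^+(Y_w)\ge\ell\}\le\frac{12000(\ell+1)e^{-\ell}}N\sum_{v=N}^{3N-1}\Pr_c\{U(v)>Y_v\}.$$

*Proof.* We cut $[N,2N)$ into blocks from the right. Start with $u=2N-1$. Given $u$, take $y=Y_u$, form the block $[u_0,u]$ of Lemma 2, and continue from $u-h(y)$. Stop when $u<N$ or $Y_u=1$. In the latter case the remaining indices contribute nothing.

Within a block we have $Y_w\ge y$, so $D_w^+(Y_w)\le D_w^+(y)$ whenever $Y_w<1$. In the corresponding window $[u,u+h-1]$ we have $Y_v\le y$, so $U(v)>y$ implies $U(v)>Y_v$.

As we move left, $y$ does not decrease, and therefore $h(y)$ does not increase. The next window thus lies in $[u-h,u-1]$. The windows are consequently disjoint subsets of $[N,3N)$, and summing Lemma 2 proves the claim. □

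**Theorem 1.** *For every $r\ge2$, all $c_1,\dots,c_r\in[0,1]$, every exploration strategy and every $\tau\le1/e$,*
$$\Pr\{\text{an inferior action is ever certified}\}\le6\cdot10^6\,\tau\ln^3(1/\tau).$$

*Proof.* We may assume $L\ge14$, since otherwise the bound exceeds one. Let $a_1$ be optimal. If $c_1=0$, no action is inferior. If $c_1=1$, no other action is certified, by (P3). So let $0<c_1<1$. An action with $c_m=0$ is never certified.

Write $f_i(\cdot)$, $D^\pm_{i,w}$ and $U_i$ for the quantities attached to the response sequence of $a_i$. Define
$$X=\max\Bigl\{10,\ \sup_{v\ge1}\bigl(D^-_{1,v}(c_1)-\varphi(v)\bigr)\Bigr\},\qquad\ell=L-X,$$
$$Y^m_w=\max\Bigl\{c_1,\ \max_{i\ne m}U_i(w)\Bigr\}.$$

*Reduction to the response sequences.* Suppose that $\ell\ge4$ and that an inferior action $a_m$ is certified with $w$ rewards. Its penalty count is at least $f_m(w)$. Every other action $a_i$ has $w_i+1\le w$ and at most $f_i(w_i+1)$ penalties. By (P1), for all $i\ne m$ and all $y$,
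$$[D^+_{m,w}(y)-\varphi(w)]_++[D^-_{i,w_i+1}(y)-\varphi(w_i+1)]_+>L.$$
The second term is at most $X$ when $i=1$ and $y=c_1$. Because $w_i+1\le w$, it is also below $10$ whenever $y<U_i(w)$. In both cases the first term is at least $\ell$. Property (P2) rules out $U_i(w)=1$, and continuity gives
$$Y_w^m<1,\qquad D^+_{m,w}(Y_w^m)\ge\ell+\varphi(w).\tag{15}$$
The exploration strategy does not appear in (15).

*Summation over the actions.* Condition on all response sequences except that of $a_m$. This fixes $\ell$ and the nonincreasing sequence $Y^m_w>c_m$. Apply Lemma 3 with $N_j=2^{j-1}$ and level $\ell+3\ln j$. Then take expectations and sum over $j$ and over the inferior actions. The probability that $\ell\ge4$ and an inferior action is certified is at most
$$12000\,\mathbb E\Biggl[\mathbf 1\{\ell\ge4\}\sum_{j\ge1}\frac{(\ell+1+3\ln j)e^{-\ell}}{j^3N_j}\sum_{v=N_j}^{3N_j-1}\sum_m\mathbf 1\{U_m(v)>Y_v^m\}\Biggr].$$
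If $U_m(v)>Y^m_v$, then $U_m(v)$ strictly exceeds every other $U_i(v)$. The innermost sum is therefore at most one. By (9) and $\ell+1\le L$, the whole expression is at most $43200\,L\tau\,\mathbb Ee^{\min(X,L)}$.

Finally, (8) gives
$$\mathbb Ee^{\min(X,L)}\le e^{10}+\int_{10}^L5(x+1)\,dx\le116L^2,\qquad\Pr\{\ell<4\}\le5e^4L\tau.$$
Adding the two contributions proves the theorem. □

**Remark 1.** Error at most $\epsilon$ is obtained with $L=\ln(1/\epsilon)+3\ln\ln(1/\epsilon)+O(1)$, where the $O(1)$ term is absolute. Since (15) concerns only the response sequences, the theorem holds even for a strategy that sees all future responses.

## V. Convergence Rate and Lower Bounds

### A. Convergence rate of the new rule

**Theorem 2.** *Let all $c_i\in(0,1)$, let $a_1$ be the unique optimal action, and put $\Delta_i=c_1-c_i$.*

*(a) If a strategy independent of $\tau$ satisfies (5) for a positive $\omega$ with $\omega_1c_1>\omega_ic_i$ for all $i\ne1$, then*
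$$\limsup_{\tau\to0}\mathbb ET/L\le1/\Gamma(\omega).$$
*The vector $\omega^*$ satisfies this condition. Hence tracking, with the threshold of Remark 1, attains the optimal limit $\mathbb ET/\ln(1/\epsilon)\to1/\Gamma(\omega^*)$.*

*(b) Under the optimistic strategy there is an event $\mathcal G$, of probability at least $1-\tau$, such that for an absolute constant $C$,*
$$\mathbb E[T\mathbf 1_{\mathcal G}]\le C\sum_{i\ne1}\Delta_i^{-2}\bigl(L+\ln\ln(3/\Delta_i)\bigr).$$

*Proof.* (a) Let $T_\eta$ be the last time at which some $n_i/t$ differs from $\omega_i$, or some $w_i/n_i$ from $c_i$, by more than $\eta$. By (5) and Hoeffding's inequality, $\mathbb ET_\eta<\infty$. For small $\eta$ and $t>T_\eta$, we have $w_1>w_i$ for all $i\ne1$.

Dropping the positive parts in (6) gives $\Lambda_{1,i}\ge\inf_y(D^++D^-)-2\varphi(t+1)$. For large $t>T_\eta$, this infimum is attained at the pooled reward frequency. After division by $t$, it is a continuous function of the proportions and frequencies.

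Thus, for any $0<\gamma<\Gamma(\omega)$, there are $\eta$ and a deterministic $t_0$ such that all $\Lambda_{1,i}>\gamma t$ whenever $t>\max(T_\eta,t_0)$. So $T\le T_\eta+t_0+L/\gamma+1$, which proves the first assertion.

At $\omega^*$, (4) implies $d(c_1,x_i)\le d(c_i,x_i)$. With $g(p)=\ln\frac p{1-p}$, this reads $\int_{c_i}^{c_1}(g(p)-g(x_i))\,dp\le0$. Since $1/p=1+e^{-g(p)}$, Jensen's inequality and the strict convexity of $1/p$ give
$$\frac1{x_i}\le\frac1{\Delta_i}\int_{c_i}^{c_1}\frac{dp}p<\frac12\Bigl(\frac1{c_1}+\frac1{c_i}\Bigr).$$
Rearranging yields $\omega^*_1/\omega^*_i=(x_i-c_i)/(c_1-x_i)>c_i/c_1$. The matching lower bound is the one in Section II-C.

(b) We follow the counting argument of [6]. There is an absolute constant $C'>1$ such that $\rho(n')\le\rho(n)/4$ whenever $n'\ge C'n$. Suppose that, after the initial selections, $a_1$ has the largest index and $n_1\ge C'\max_{i\ne1}n_i$. Writing $p_i=w_i/n_i$, we get $p_1-p_i\ge3\rho(n_i)$, and hence $w_1>w_i$.

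Put $y_i=p_i+2\rho(n_i)$. Then
$$p_1-y_i\ge\rho(n_1),\qquad y_i-\frac{w_i+1}{n_i+1}\ge\rho(n_i).$$
By (1), the first term of (6) exceeds $L$ for $y\le y_i$, and the second exceeds $L$ for $y\ge y_i$. So $a_1$ is certified.

Let $\mathcal G$ be the event that the index of $a_1$ is at least $c_1$ at every sample size. Hoeffding's maximal inequality on dyadic blocks gives $\Pr(\mathcal G^c)\le\sum_je^{-16(L+3\ln j)}\le\tau$.

Let $\nu_i$ be the first sample size at which the index of $a_i$ is below $c_1$. On $\mathcal G$, action $a_i$ is selected at most $\nu_i$ times, so $T\le(C'+2)\sum_{i\ne1}\nu_i$. Once $n$ exceeds a constant multiple of $\Delta_i^{-2}(L+\ln\ln(3/\Delta_i))$, we have $4\rho(n)\le\Delta_i/2$ and $\Pr\{\nu_i>n\}\le e^{-n\Delta_i^2/2}$. Summing over $n$ and $i$ completes the proof. □

### B. Effect of the threshold on EPFLA

**Theorem 3.** *Fix an environment in which the $c_i$ lie in $(0,1)$ and are not all equal. There is a constant $C$, depending on the environment, such that for all small $\tau$, EPFLA errs with probability at least $\exp(-CL/\ln L)$ and has $\mathbb ET\ge L/C$.*

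*Proof.* Let $n=\lceil2L/\ln L\rceil$, and consider the following run. An inferior action is selected and rewarded $n$ times. Then a least-selected challenger is repeatedly selected and penalized, until every challenger has $n$ penalties.

A least-selected challenger has the largest $\mathrm{SF}$. Each of the $rn$ steps therefore has probability at least $\min_i\min(c_i,1-c_i)/(2r)$. The inferior action leads throughout. At the end, (2) and symmetry give $\mathrm{SF}_{m,i}=2(n+2)^{-(n+1)}$, which is below $\tau$ for large $L$. This proves the error bound.

Almost surely, the estimates along all $r$ response sequences have supremum below one. Hence, with probability at least $1/2$, they all stay below some fixed $x_0<1$. On that event, (2) and monotonicity give $\mathrm{SF}_{m,i}\ge(1-x_0)^{t+2}$ at time $t$. The bound on $\mathbb ET$ follows. □

**Remark 2.** As its true error $\epsilon$ tends to zero, EPFLA thus uses $\Omega(\ln(1/\epsilon)\ln\ln(1/\epsilon))$ interactions. This exceeds the cost in Theorem 2(a) by an unbounded factor.

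### C. Effect of the number of actions on EPFLA

**Theorem 4.** *There is an absolute constant $C$ with the following property. If $\tau\le1/e$ and $r\ge\tau^{-C}$, then the accuracy of EPFLA in the environment $c_1=0.002$, $c_2=\dots=c_r=0.001$ is at most $r^{-1/10}$.*

*Proof.* Put
$$q=0.001,\qquad k=\lceil10L\rceil,\qquad K=16k+14,\qquad H=\lceil\tfrac14\ln r\rceil.$$
Then $K+2=16(k+1)\le192L$. Taking $C$ large makes $r$ large and makes each factor $e^{O(L)}$ below at most $r^{1/100}$. We let the exploration continue after time $T$.

Call an action *young* while it has fewer than $k$ penalties. Call an inferior action a *sleeper* if its response sequence begins with $K$ penalties followed by $K+1$ rewards.

*Step 1. Except with probability $O(r^{-1/4})$, at least $\sqrt r$ sleepers remain unrewarded as long as a young action exists.*

Let $Q_t$ count the unrewarded sleepers. The binomial variable $Q_0$ has mean at least $(r-1)r^{-1/100}$, so $Q_0\ge r^{7/8}$ except with probability $O(r^{-1/2})$.

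For a young action, let $g_i$ be the number of further selections needed to reach its $k$-th penalty. Let $V_t$ be the sum of $2^{g_i}$ over the young actions. Then
$$\mathbb EV_0=\sum_i\Bigl(\frac{2(1-c_i)}{1-2c_i}\Bigr)^k\le r3^k.$$

Now condition on all response sequences. While a young action exists, $e_m\ge1/(k+1)$, so an action in state $(0,K)$ is a challenger. Its $\mathrm{SF}$ is at most $1/16$ of that of any young challenger. By monotonicity, it suffices to compare with the state $(0,k-1)$. For the first term of $\mathrm{SF}$, use the convexity of the distribution function of $\theta_m$ on $[0,e_m]$. For the second, (2) bounds the ratio by $16(1-e_m)^{15(k+1)}\le16e^{-15}$.

Let $\pi$ be the least selection probability of a young action, and suppose that $Q_t\ge\sqrt r\ge16$. Then $Q_t$ decreases with probability at most $\pi Q_t/16$. This follows from the comparison above if a young challenger exists, and from $\pi=1/2$ otherwise. Such a step multiplies $Q_t^{-4}$ by at most $1+8/Q_t$ and leaves $V_t$ unchanged. The other steps reduce $V_t$ in expectation by at least $\pi V_t/2$.

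Hence $V_tQ_t^{-4}$ is a supermartingale until $V_t=0$ or $Q_t<\sqrt r$. If the second alternative comes first, its value exceeds $r^{-2}$. By Ville's inequality, this happens together with $Q_0\ge r^{7/8}$ with probability at most $r3^k\cdot r^{-7/2}\cdot r^2=3^kr^{-1/2}$.

*Step 2. Except with probability $r^{-1/4}$, the sum $\Phi=\sum_i[w_i-f_i]_+$ never exceeds $H$.*

Here and below we use the filtration of the observed history. When $\Phi>0$, the leader has $w_m>f_m$. So $\Phi$ falls by one with probability at least $1/3$, and rises by one with probability at most $2q$. Thus $(6q)^{-\Phi}$ is a supermartingale during each excursion from zero. An excursion exceeds $H$ with probability at most $(6q)^H$.

Each excursion begins at a new prefix of a response sequence with more rewards than penalties. The expected number of such prefixes is at most $r\sum_{n\ge1}(8q)^{n/2}\le r$. Finally, $r(6q)^H\le r^{-1/4}$.

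*Step 3. EPFLA outputs $a_1$ with $e_1>4q$ with probability $O(r^{-1/8})$.*

If all reward probabilities were $q$, it would output $a_1$ with probability at most $1/r$, by symmetry. The likelihood ratio against that environment is at most $2^{w_1}$. Outputs with $w_1\le\frac12\log_2r$ therefore have probability at most $r^{-1/2}$.

If $w_1>\frac12\log_2r$ and $e_1>4q$, then the mean-one martingale $2^{w_1}(1+2q)^{-n_1}$ is at least $2^{w_1}e^{-(w_1+1)/2}\ge r^{1/8}/2$. Ville's inequality finishes this step.

*Step 4. The event $\mathcal E$ that EPFLA outputs $a_1$ with $e_1\le4q$ is unlikely.*

On $\mathcal E$, a challenger with at most $K$ penalties at time $T$ would have $\mathrm{SF}\ge(1-4q)^{192L}>\tau$. So every sleeper has passed through the state $(K+1,K)$ before $T$.

Call a time an *opportunity* if no action is young, $\Phi\le H$, and an inferior action $a_j$ has just reached the state $(K+1,K)$. On $\mathcal E$, outside the exceptional events of Steps 1 and 2, there are at least $\sqrt r$ opportunities before $T$.

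An opportunity *succeeds* if the following steps all select the current leader, giving penalties until $a_j$ leads and then $8K+7$ rewards. Each of these penalties lowers $\Phi$, because $e_j>1/2$, so there are at most $H$ of them. An attempt thus takes $O(\ln r)$ steps, and its conditional success probability is at least
$$3^{-H}(q/2)^{8K+7}\ge r^{-0.3}.$$

After a success, $e_j=0.9$, every other estimate is at most $0.6$, and all counts are at least $k$. By (3), every $\mathrm{SF}_{j,i}\le2e^{-0.18k}<\tau$. The leader's estimate exceeds $1/2$ throughout a successful attempt. Hence a successful opportunity before $T$ excludes $\mathcal E$.

Among $\sqrt r$ opportunities, choosing greedily in time gives at least $r^{0.4}$ nonoverlapping attempts. The probability that this many attempts occur and all fail is at most $\exp(-r^{0.1})$.

Adding the four steps bounds the accuracy by $O(r^{-1/8})$. This is at most $r^{-1/10}$ when $C$ is large. □

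### D. Sharpness of the reward condition

**Theorem 5.** *Fix $\eta\in(0,1]$ and $\tau\le1/e$. In Definition 1, use (6) whenever $(1+\eta)w_m>w_i$. In the environment $c_1=3/4$, $c_2=\dots=c_r=1/2$, some exploration strategy makes the modified rule output an inferior action with probability tending to one as $r\to\infty$.*

*Proof.* Let $w=\lfloor(1-\eta/4)\log_2r\rfloor$ and $n=\lceil(1+\eta)w\rceil-1$. Then $n\ge(1+\eta/2)\log_2r-3$. Select every action $w$ times, and choose an action $a_m$ that received only rewards. With probability tending to one, such an action exists and $a_1$ is not one of them. Then select every other action until its count is $n$.

Choose $\gamma\in(0,1/4)$ so small that $(1+\eta/2)\,d(\gamma,1/2)>\ln2$. Chernoff's bound and a union bound show that, with probability tending to one, every inferior action has at least $\gamma n$ penalties among its first $n$ responses. The same holds for $a_1$ by the law of large numbers.

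At the end, $w_i\le n<(1+\eta)w_m$ for all $i\ne m$. Splitting (6) at $y=1-\gamma/2$ and using (1) gives $\Lambda_{m,i}\ge\gamma^2w/8-\varphi(n+1)$ for large $r$. This tends to infinity, so $a_m$ is certified. Since $a_m$ has no penalties, the argument for (P3) shows that no other action was certified earlier. □

## VI. Discussion

The constants have not been optimized. The constant of Theorem 1 adds about 16 to $L$, so we claim no practical gain for small $r$. The exponent $C$ in Theorem 4 is large, and the effect in Theorem 3 appears only for very small $\tau$. These lower bounds contradict neither the simulations of [1] nor its claim of $\epsilon$-optimality in each fixed environment. They show that this claim cannot be made uniform in $r$, and that the error is not polynomial in $\tau$.

Theorem 1 controls wrong outputs under every strategy, but termination depends on the strategy. We have not bounded the convergence rate of the new rule under the exploration of EPFLA. The two parts of Theorem 2 use different strategies. They show that the rule retains the costs known from [3] and [6], and they do not improve the gap-entropy bounds of [7], [8].

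## VII. Conclusion

To maintain a given accuracy, EPFLA must shrink its threshold at least polynomially in the number of actions, even at a fixed reward gap. A pairwise separating function can avoid this dependence. If the certified action must have the most rewards, one threshold controls the error in all stationary binary-response environments and under all exploration strategies. The optimal asymptotic convergence rate remains attainable. Finding an analogous condition for non-binary responses is a natural next step.
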